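\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{\textbf{A Sharp Limit to Bias Correction for Quantile Panel Data Models with Martingale Difference Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Huo (2019) obtain $\sqrt{NT}$ inference in the quantile panel model of Canay (2011) when $N$ and $T$ are proportional, using four moments of the errors and four derivatives of their density. We ask how much larger $N$ can be, for any estimator, when the errors are possibly unbounded martingale differences instead of serially independent variables. Let the regressors be bounded and strictly exogenous, let the errors have $p>2$ moments and a density with $q$ bounded derivatives, and let the $\beta$-mixing coefficients have a bounded sum. Let $N$ grow at least linearly and at most polynomially in $T$, and define $r$ by $1/(2r)=1/p+1/(q+1)$. When $r>1$, we show that the minimax rate for the quantile slopes is
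\[
(NT)^{-1/2}+(T\log\log T)^{-r}.
\]
It is attained by a new two-step estimator based on a smoothed quantile score. For $p=q=4$, uniform $\sqrt{NT}$-consistency in this class is therefore possible if and only if $N=O(T^{11/9}(\log\log T)^{20/9})$. With one moment or one derivative fewer, it is impossible for $N\ge T^{1+c}$, for every $c>0$.
\end{abstract}

\section{Introduction}

Since Koenker (2004), much of the theory of quantile regression with fixed effects has been about how many individuals $N$ a panel of length $T$ can accommodate. Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) proved centered normality under conditions that imply $N/T\to0$. Galvao and Kato (2016) reached $N\asymp T$ by smoothing and bias correction. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) recently justified the jackknife up to $N=o(T^3)$ when observations are independent over time given the individual effects. Under serial dependence, the general theory of Chiang and Wu (2026) covers bounded $N/T$.

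Applied work often uses the two-step estimator of Canay (2011), typically with $N$ larger than $T$ (Besstremyannaya and Golovan, 2019). It estimates the individual effects by least squares and then runs a pooled quantile regression. Chen and Huo (2019) smooth the second step, find a bias of order $1/T$, and remove it when $N/T$ has a positive finite limit. They assume four moments of the errors, which they view as the cost of a simple first step, and at least four derivatives of the density. Their proofs use serial independence, and they indicate that $\beta$-mixing could be allowed.

All of these are sufficient conditions for particular estimators. They leave open whether the restriction on $N$, or the need for moments, would disappear with a better method.

We answer this question for martingale difference errors. This assumption keeps what justifies the least squares first step, but allows persistent volatility, a familiar feature of earnings panels (Meghir and Pistaferri, 2004). Suppose that the errors have $p>2$ moments and a density with $q$ bounded derivatives, and put
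\begin{equation}\label{r}
r=\frac{p(q+1)}{2(p+q+1)},\qquad \delta_T=(T\log\log T)^{-r}.
\end{equation}
Suppose also that the regressors are bounded and strictly exogenous, that the $\beta$-mixing coefficients have a bounded sum, and that $N$ lies between a multiple of $T$ and a power of $T$. If the individual effects were known, the rate would be $(NT)^{-1/2}$. We prove that for $r>1$ the minimax rate is $(NT)^{-1/2}+\delta_T$. Thus the number of moments limits every estimator in this class, including those that never take a mean of the outcomes. For $p=q=4$, the range $N\asymp T$ can be extended to about $T^{11/9}$ and no further. We also show that, with no mixing condition and for all $p>2$ and $q\ge1$, the minimax rate is $\delta_T$ when $N\ge\delta_T^{-2}$ and $N$ is polynomial in $T$.

The closest lower bounds that we know concern the distribution of individual means, estimated from conditionally independent repeated measurements. See Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019) for binary data, and the preprint \emph{Replication Counts for Estimating a Distribution of Means} for real-valued data. There, a large cross section effectively multiplies $T$ by $\log N$. With martingale differences the factor turns out to be an iterated logarithm. Like those papers, we use the moment matching method of Lepski, Nemirovski and Spokoiny (1999). The new ingredient is Lemma 1. It constructs a martingale with drift whose volatility reacts to its own past so that, outside an event of doubly exponentially small probability, the likelihood is a low-degree polynomial in the drift.

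Section 2 sets out the model and the lower bound. Section 3 defines an estimator that attains the bound and gives its asymptotic distribution. Section 4 translates the rates into conditions on $N$ and $T$, and Section 5 concludes. Proofs are in the Appendix.

\section{Revisiting the Model of Chen and Huo (2019)}

\subsection{The Model and Assumptions}

We observe $(Y_{it},X_{it})$ for $i\le N$ and $t\le T$, where
\begin{equation}\label{model}
Y_{it}=\beta(U_{it})'W_{it}+\alpha_i,\qquad W_{it}=[1,X_{it}']',\quad X_{it}\in\mathbb R^d .
\end{equation}
The $\alpha_i$ are unknown constants, $U_{it}$ is uniform on $(0,1)$ given $X_{it}$, and $u\mapsto\beta(u)'W_{it}$ is strictly increasing. The mean of $\beta(U_{it})$ exists and is normalized to have the form $[0,\theta_0']'$. Fix $\tau\in(0,1)$ and define
\[
\epsilon_{it}=Y_{it}-\theta_0'X_{it}-\alpha_i,\qquad u_{it}=Y_{it}-\beta(\tau)'W_{it}-\alpha_i .
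\]
Let $\mathsf f(\cdot|x)$ be the density of $u_{it}$ given $X_{it}=x$, and let $\ddot X_{it}=X_{it}-\bar X_i$. Let $\mathsf b_i(k)$ be the largest $\beta$-mixing coefficient, over $t$, between $\{(X_{is},\epsilon_{is}):s\le t\}$ and $\{(X_{is},\epsilon_{is}):s\ge t+k\}$. Throughout, the real number $p>2$ and the integer $q\ge1$ are fixed.

\begin{ass}
For a constant $M$ and a number $D\in[1,T]$, the following hold for all $i,t$.\\
(i) Individuals are independent, and the law of $(X_{it},U_{it})$ does not depend on $t$. Moreover, $\|X_{it}\|\le M$ and $\|\theta_0\|\le M$.\\
(ii) $\Ex[\epsilon_{it}\mid X_{i1},\dots,X_{iT},\epsilon_{i1},\dots,\epsilon_{i,t-1}]=0$ and $\Ex|\epsilon_{it}|^p\le M$.\\
(iii) $\mathsf f(\cdot|x)$ and its first $q$ derivatives are bounded by $M$.\\
(iv) The smallest eigenvalues of $\Ex[\mathsf f(0|X_{it})W_{it}W_{it}']$ and $\Ex[T^{-1}\sum_t\ddot X_{it}\ddot X_{it}']$ are at least $1/M$.\\
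(v) $\sum_{k=1}^{T-1}\mathsf b_i(k)\le D$.
\end{ass}

\begin{ass}
$T\to\infty$, and $T/A\le N\le T^A$ for a constant $A>1$.
\end{ass}

Write $\mathcal P(M,D)$ for the set of laws of the form \eqref{model} that satisfy Assumption 1. The number $D$ may depend on $T$. Fixed $D$ is the case of weak dependence, while $D=T$ makes (v) vacuous.

Assumption 1 departs from Chen and Huo (2019) in two substantive ways. First, (ii) and (v) replace serial independence. Second, we bound only the mean of $\beta(\cdot)$, whereas their Assumption 1(v) bounds the whole function. With bounded regressors, their condition makes the errors bounded. It then leaves no role for a moment condition, and it excludes all four of their simulation designs. Our lower bound uses both departures.

\subsection{A Lower Bound for All Estimators}

Let $\beta_2(\tau)$ be the coefficient of the first regressor.

\begin{thm}
Let $\mathsf P_X$ be any law on $[0,1]^d$ with a nonsingular covariance matrix. There is $M_0=M_0(\tau,p,q,\mathsf P_X)$ such that, if $M\ge M_0$ and Assumption 2 holds, then for some $c>0$,
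\[
\liminf_{T\to\infty}\ \inf_{\hat b}\ \sup_{P\in\mathcal P(M,D)}
P\left[|\hat b-\beta_2(\tau)|\ge c\left(\frac1{\sqrt{NT}}+\min\Big\{\delta_T,\frac DT\Big\}\right)\right]\ge\frac14,
\]
where the infimum is over all estimators. The bound still holds if we also require that $|\alpha_i|\le1$, that the $X_{it}$ are i.i.d.\ with law $\mathsf P_X$, and that the sequences $(X_{it},\epsilon_{it})_t$ are copies of one strictly stationary process with $\beta$-mixing coefficients at most $Ck^{-r}$, where $C$ does not depend on $T$.
\end{thm}

\head{Remark 1:} The exponent has a simple explanation. A density with $q$ bounded derivatives can have features of width $h$ and mass $h^{q+1}$, and these move a quantile by about $h^{q+1}$. For an individual whose volatility is $h\sqrt T$, a shift of the errors by $h$ is hard to separate from a shift of $\alpha_i$. The moment condition allows a fraction $(h\sqrt T)^{-p}$ of such individuals. They can carry the whole feature when $h^{q+1}=(h\sqrt T)^{-p}$, that is, when $h^{q+1}=T^{-r}$. \qed

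\head{Remark 2:} In the two models used for the second term, every conditional quantile is exactly linear in the regressors. The $\alpha_i$ are drawn from one smooth density, independently of everything else. Hence the bound also applies to random effects with this known distribution. \qed

\section{A New Estimator That Attains the Bound}

\subsection{The New Estimator}

The first step is the within estimator
\[
\hat\theta=\Big(\sum_{i,t}\ddot X_{it}\ddot X_{it}'\Big)^{-1}\sum_{i,t}\ddot X_{it}Y_{it}.
\]
Let $\tilde\beta(\tau)$ be the estimator of Canay (2011), that is, the pooled $\tau$-quantile regression of $Y_{it}-\bar Y_i+\hat\theta'\bar X_i$ on $W_{it}$. We use it only to select a root.

For the second step, put
\[
J=\lceil\tfrac12\log\log T\rceil,\qquad m=J\lfloor T/(2J)\rfloor,\qquad h=(TJ)^{-r/(q+1)} .
\]
Let $I_0=\{1,\dots,m\}$, and divide $\{m+1,\dots,2m\}$ into consecutive blocks $I_1,\dots,I_J$ of equal length. Define
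\[
\alpha_{ij}(\theta)=\frac1{|I_j|}\sum_{t\in I_j}(Y_{it}-\theta'X_{it}),\qquad
\Delta_{ij}(\theta)=\frac{\alpha_{ij}(\theta)-\alpha_{i0}(\theta)}h .
\]
Let $B_j=\exp(4^jJ^2)$ and $[x]_j=\max\{-B_j,\min\{x,B_j\}\}$. We estimate the $j$th power of the scaled first-step error $(\alpha_i-\alpha_{i0})/h$ by $\Pi_{ij}(\theta)$, where
\[
\Pi_{i0}=1,\qquad \Pi_{i1}=\Big[\frac1J\sum_{l=1}^J\Delta_{il}\Big]_1,\qquad
\Pi_{ij}=\prod_{l=1}^j[\Delta_{il}]_l\quad(2\le j\le J).
\]
Individuals who are very volatile on $I_0$ are dropped. With $\bar Y_{i0}$ the mean of $Y_{it}$ over $I_0$, set
\[
\iota_i=\one\Big\{\sum_{t=1}^m(Y_{it}-\bar Y_{i0})^2\le J(mh)^2\Big\}.
\]
Let $\mathsf k$ be an even Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1/4,1/4]$. The smoothed quantile score is $\Psi(v)=\tau-\int_v^\infty\mathsf k$. Put
\[
S_i(b,\theta)=\iota_i\sum_{j=0}^J\frac{(-1)^j\Pi_{ij}(\theta)}{j!}\cdot\frac1m\sum_{t=1}^mW_{it}\,
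\Psi^{(j)}\Big(\frac{Y_{it}-b'W_{it}-\alpha_{i0}(\theta)}h\Big).
\]
The estimator $\hat\beta(\tau)$ is a solution of $\sum_iS_i(b,\hat\theta)=0$ nearest to $\tilde\beta(\tau)$. If there is no solution, it is $\tilde\beta(\tau)$.

\head{Remark 3:} The term $j=0$ is a smoothed two-step score in the spirit of Chen and Huo (2019), and there are still only $d+1$ unknowns. Removing higher-order terms of a Taylor expansion with separate subsamples is an idea from Robins, Li, Tchetgen Tchetgen and van der Vaart (2008), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2026). The use of later periods only is borrowed from Arellano and Bover (1995). What is particular here is the truncation. Dependent blocks can all be large together, so each level $B_j$ has to exceed a power of the product of the earlier levels. This is why $J$ is of order $\log\log T$. \qed

\subsection{Rate of Convergence}

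\begin{thm}
Suppose that Assumptions 1 and 2 hold, and that either $r>1$ or $D=T$. Then, uniformly over $\mathcal P(M,D)$,
\[
\|\hat\beta(\tau)-\beta(\tau)\|=O_P\Big(\sqrt{D/(NT)}+\delta_T\Big).
\]
\end{thm}

Mixing is used only to bound variances. The bound on the bias needs neither mixing nor any smoothness of joint distributions over time.

\subsection{Asymptotic Distribution}

Let $\gamma_i=\Ex[\mathsf f(0|X_{it})W_{it}]$ and $\mu_i=\Ex X_{it}$, and let $\bar\epsilon_{i+}$ be the mean of $\epsilon_{it}$ over $m<t\le2m$. Define
\[
\Sigma_N=\frac1N\sum_i\Ex[\mathsf f(0|X_{it})W_{it}W_{it}'],\qquad
\mathbf A_N=\frac1N\sum_i\gamma_i\mu_i',\qquad
\mathbf B_N=\frac1{NT}\sum_{i,t}\Ex[\ddot X_{it}\ddot X_{it}'],
\]
\[
S_i^\circ=\frac1m\sum_{t=1}^mW_{it}\Psi(u_{it}/h),\qquad
Z_i=\sqrt T\Big(S_i^\circ-\Ex S_i^\circ-\gamma_i\bar\epsilon_{i+}+\mathbf A_N\mathbf B_N^{-1}\frac1T\sum_{t=1}^T\ddot X_{it}\epsilon_{it}\Big).
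\]

\begin{thm}
Suppose that Assumptions 1 and 2 hold with $D$ fixed and $r>1$. If $N/T\to\infty$ and $NT\delta_T^2\to0$, then
\[
\sqrt{NT}(\hat\beta(\tau)-\beta(\tau))=\Sigma_N^{-1}\frac1{\sqrt N}\sum_{i=1}^NZ_i+o_P(1).
\]
If also $\Sigma_N\to\Sigma$ and $N^{-1}\sum_i\Ex[Z_iZ_i']\to\Omega$, the limit distribution is $\mathcal N(0,\Sigma^{-1}\Omega\Sigma^{-1})$.
\end{thm}

\section{Admissible Panel Dimensions}

Theorems 1 and 2 combine as follows.

\begin{cor}
Let $M\ge M_0$ and let Assumption 2 hold.\\
(i) If $r>1$ and $D$ is fixed, the minimax rate in probability for $\beta_2(\tau)$ over $\mathcal P(M,D)$ is $(NT)^{-1/2}+\delta_T$. A uniformly $\sqrt{NT}$-consistent estimator exists if and only if
\[
N=O\big(T^{2r-1}(\log\log T)^{2r}\big).
\]
(ii) If $D$ is fixed, such an estimator can exist only if $N=O(T)$ when $r<1$, and only if $N=O(T(\log\log T)^2)$ when $r=1$.\\
(iii) If $D=T$ and $N\ge\delta_T^{-2}$, the minimax rate is $\delta_T$, for every $p>2$ and $q\ge1$.
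\end{cor}

The table lists some cases with $D$ fixed, writing $\ell=\log\log T$.

\begin{center}
\begin{tabular}{ccccl}
\toprule
Moments $p$ & Derivatives $q$ & $r$ & Condition for the $\sqrt{NT}$ rate & Status\\
\midrule
3 & 4 & $15/16$ & $N=O(T)$ & necessary\\
4 & 3 & $1$ & $N=O(T\ell^2)$ & necessary\\
4 & 4 & $10/9$ & $N=O(T^{11/9}\ell^{20/9})$ & necessary and sufficient\\
4 & 6 & $14/11$ & $N=O(T^{17/11}\ell^{28/11})$ & necessary and sufficient\\
8 & 4 & $20/13$ & $N=O(T^{27/13}\ell^{40/13})$ & necessary and sufficient\\
\bottomrule
\end{tabular}
\end{center}

Two points stand out. First, the range $N\asymp T$ can be extended by a power of $T$ exactly when $1/p+1/(q+1)<1/2$. The pair $p=q=4$ of Chen and Huo (2019) meets this condition, and it fails if either number is lowered by one. Second, $2r-1<p-1$ for every $q$. With four moments, no finite number of derivatives restores the range $N=o(T^3)$ that is known under serial independence.

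\section{Conclusion}

With martingale difference errors, the accuracy that bias correction can reach in the model of Canay (2011) depends jointly on the tails and the smoothness of the errors. Under Assumptions 1 and 2, with $r>1$ and $D$ fixed, we have determined it up to a constant factor.

Theorem 1 does not cover serially independent or bounded errors. If the mixing coefficients are required to be $O(k^{-\nu})$ with $\nu>r$, the same proof gives a lower bound of order $T^{-\nu}$, which we do not claim is sharp. Our estimator is meant to show what rate is attainable. It takes $p$ and $q$ as known and evaluates the score on half of the periods, and we have not studied it in finite samples.

\appendix
\numberwithin{equation}{section}
\section{Proof of the Main Results}

Constants $C$ do not depend on $N,T,D$ or $i$, and $T$ is taken large. The symbol $\|\cdot\|_1$ denotes the $L^1$ norm or the total variation norm. We use three standard facts.
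\begin{itemize}
\item Martingale differences with $\Ex|e_t|^p\le M$ satisfy $\Ex\max_{s\le n}|\sum_{t\le s}e_t|^p\le C_pMn^{p/2}$. This follows from the inequalities of Doob, Burkholder and Minkowski (Hall and Heyde, 1980).
\item A trigonometric polynomial $g$ of degree $n$ satisfies Bernstein's inequality $\|g'\|\le n\|g\|$, in the supremum norm and in $L^1[-\pi,\pi]$ (Zygmund, 1959).
\item If random convex functions converge pointwise in probability to a positive definite quadratic form, their minimizers tend to zero in probability (Pollard, 1991).
\end{itemize}

\begin{lemma}
There are $C<\infty$ and $\kappa>1$, depending only on $p$, with the following property. For all integers $1\le K\le T$ there are a countable set $\mathcal O$, a subset $\mathcal O_0$, functions $\xi_1,\dots,\xi_T$ on $\mathcal O$, and probability laws $P_z$, $z\in[-1,1]$, such that:\\
(i) $\Ex_z[\xi_t\mid\xi_1,\dots,\xi_{t-1}]=z$, $|\xi_t|\ge\sqrt{T/K}$, and $\Ex_z|\xi_t|^{p+1}\le C(T/K)^{(p+1)/2}$;\\
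(ii) for $\omega\in\mathcal O_0$, $P_z(\omega)$ is a polynomial in $z$ of degree at most $2K$;\\
(iii) $P_z(\mathcal O\setminus\mathcal O_0)\le C\exp(-\kappa^K)$.
\end{lemma}

\begin{proof}
The process is a sequence of stages. Each stage is a stopped random walk with a label, and the label bounds the degree of its likelihood. Let $n=\lceil T/K\rceil$, and let $R_0\ge3$ be a sufficiently large constant.

\head{Step 1: One stage.} Given $R\ge R_0$, put $v=R\sqrt n$, $w_0=1$, and $w_k=R^{-(3/2)^k}$ for $k\ge1$. For a sequence of signs $e_1,e_2,\dots$, start from $L_0=1$ and form
\[
L_s^*(z)=(1+ze_s/v)L_{s-1}(z)=\sum_kc_{sk}^*z^k .
\]
For every $k\ge1$ with $|c^*_{sk}|>w_k$, subtract from $L_s^*$ the \emph{piece} $|c^*_{sk}|+c^*_{sk}z^k$, and give this piece the label $k$. Call the remainder $L_s=\sum_kc_{sk}z^k$.

Let $\bar s$ be the first $s$ such that $c_{s0}<3/4$ or $s=n$. At $s=\bar s$, cut all of $L_s$ into final pieces. These are $|c_{sk}|+c_{sk}z^k$, with label $k\ge1$, and one constant. The constant has label $0$ if $\bar s=n$, and label $1$ otherwise.

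For $s\le\bar s$ we have $c^*_{s0}\in[3/4,1]$ and $\sum_{k\ge1}|c^*_{sk}|\le\sum_{k\ge1}(w_k+w_{k-1}/R)\le1/2$. Hence, on $[-1,1]$, all pieces are nonnegative and $L_s^*,L_s\ge1/4$.

Under $P_z$, draw $e_s=\pm1$ with probabilities $(1\pm z/v)/2$. Then select at most one of the pieces created at step $s$, choosing the piece $g$ with probability $g(z)/L_s^*(z)$. The stage ends when a piece is selected, at the latest at $\bar s$, and it takes the label of that piece. By induction, the probability of seeing $e_1,\dots,e_s$ and continuing is $2^{-s}L_s(z)$ for $s<\bar s$. The probability of seeing these signs and selecting $g$ is $2^{-s}g(z)$, a polynomial whose degree is at most the label.

\head{Step 2: Large labels are rare.} Let $\mathsf E$ denote expectation over fair signs, and put $V_k=\sum_{s\le\bar s}|c^*_{sk}|\one\{|c^*_{sk}|>w_k\}$. We have $c^*_{sk}=c_{s-1,k}+c_{s-1,k-1}e_s/v$, and $\{s\le\bar s\}$ is determined by $e_1,\dots,e_{s-1}$. Therefore
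\[
w_k\,\mathsf EV_k\le\mathsf E\sum_{s\le\bar s}(c^{*2}_{sk}-c_{sk}^2)
=\mathsf E\sum_{s\le\bar s}\Big(c_{s-1,k}^2-c_{sk}^2+\frac{c_{s-1,k-1}^2}{v^2}\Big)\le\frac{w_{k-1}^2}{R^2}.
\]
This gives $\mathsf EV_k\le w_k^{1/3}$ for all $k\ge1$. Since $c_{\bar s0}=1-\sum_kV_k$, the event $\bar s<n$ has probability at most $4\sum_{k\ge1}w_k^{1/3}\le8w_1^{1/3}$ under fair signs. By Step 1, $P_z(\text{label}=k)$ is the $\mathsf E$-expectation of the sum of all pieces labelled $k$, evaluated at $z$. Thus
\begin{equation}\label{label}
P_z(\text{label}=k)\le2w_k^{1/3}+2w_k+8w_k^{1/3}\le12R^{-(3/2)^k/3},\qquad k\ge1 .
\end{equation}

\head{Step 3: Joining the stages.} Put $\kappa=1+1/(12(p+1))$ and $R_j=R_0^{\kappa^{(j-K)_+}}$. Run stages in succession, each with $R=R_j$, where $j$ is the sum of the earlier labels. Stop when label $0$ has occurred $K$ times.

Let $\Phi(j)=2^jR_j^{p+1}$. We have $R_{j+k}\le R_j^{\kappa^k}$, and convexity of $x^k$ on $[1,3/2]$ gives $(p+1)(\kappa^k-1)\le(3/2)^k/6$. By \eqref{label}, a stage started at $j$ satisfies
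\[
\sum_{k\ge1}P_z(\text{label}=k)\frac{\Phi(j+k)}{\Phi(j)}\le12\sum_{k\ge1}2^kR_0^{-(3/2)^k/6}\le\frac12 .
\]
In particular, label $0$ has probability at least $1/2$, so the procedure ends almost surely. Starting from $j$, the expected value of $\Phi$ at the next label $0$ is at most $\sum_{l\ge0}2^{-l}\Phi(j)=2\Phi(j)$. Hence the final sum $j^*$ of the labels has $\Ex_z\Phi(j^*)\le2^KR_0^{p+1}$. Since $R_j^{p+1}\le R_0^{p+1}+2^{-K}\Phi(j)$,
\begin{equation}\label{Rmoment}
\Ex_zR_{j^*}^{p+1}\le2R_0^{p+1}.
\end{equation}

Let $\mathcal O$ be the set of complete records of signs and selected pieces, and let $\mathcal O_0=\{j^*\le2K\}$. A stage with label $0$ has $n$ steps, so each record has at least $T$ signs. Let $\xi_t$ be the $t$th sign times the value of $v$ in its stage. Its conditional mean is $z$, and $\sqrt n\le|\xi_t|\le R_{j^*}\sqrt n$. So \eqref{Rmoment} gives (i). The probability of a record is a product over its stages, which gives (ii). Finally, (iii) follows from \eqref{Rmoment} by Markov's inequality.
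\end{proof}

\begin{lemma}
Fix positive integers $k_0$ and $l$. For every integer $K\ge1$ there is $G\in C^l(\mathbb R)$, vanishing outside $[-K,K]$, such that $G(0)=1$, $\|G'\|_1+\max_{j\le l}\|G^{(j)}\|_\infty\le C(k_0,l)$, and
\[
\int y^jG(y)^k\,dy=0\quad\text{for all odd }k\le k_0\text{ and }0\le j\le(4+k_0)K .
\]
\end{lemma}

\begin{proof}
Let $\mathsf D(\phi)=(2K+1)^{-1}\sum_{|j|\le K}\cos(2j\phi)$, and let $n$ be a large fixed multiple of $K$. Put
\[
g(\phi)=\cos(2n\phi)\cos^{2l+1}(\phi)\,\mathsf D(\phi)^2,\qquad G(K\sin\phi)=g(\phi)\quad(|\phi|\le\pi/2).
\]
Differentiating $G$ amounts to applying $(K\cos\phi)^{-1}d/d\phi$. By induction and Bernstein's inequality, $G^{(j)}(K\sin\phi)=\cos^{2l+1-2j}(\phi)g_j(\phi)$ for $j\le l$, where $g_j$ is a trigonometric polynomial of degree at most $CK$ that is bounded by $C$. Thus the extension by zero is $C^l$ and has bounded derivatives. Also, $\|G'\|_1\le\int_{-\pi}^\pi|g'|\le CK\int_{-\pi}^\pi\mathsf D^2\le C$.

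The moments with $j$ odd vanish because $G$ is even. For $j$ even and $k$ odd, the moment is $K^{j+1}\int_{-\pi/2}^{\pi/2}g^k\sin^j\phi\cos\phi\,d\phi$, and the integrand has period $\pi$. It is the product of $\cos^k(2n\phi)$, whose frequencies are all at least $2n$, and a trigonometric polynomial of degree at most $k(2l+1+4K)+j+1<2n$. So its integral is zero.
\end{proof}

\head{Proof of Theorem 1:}
\begin{proof}
We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). Suppose that $Q_+$ and $Q_-$ are mixtures of laws with $\beta_2(\tau)=\delta$ and $\beta_2(\tau)=-\delta$, respectively. Then, under one of these laws, a given estimator errs by at least $\delta$ with probability at least $1/2-\|Q_+-Q_-\|_1/4$.

For the first term of the bound, take i.i.d.\ standard normal errors and constant slopes $\pm1/(2\sqrt{NT})$. The Kullback--Leibler divergence is at most $1/2$, so $\|Q_+-Q_-\|_1\le1$. It remains to treat the second term. Put
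\[
K=\Big\lceil\frac{2\log\log T}{\log\kappa}\Big\rceil,\quad h=(TK)^{-r/(q+1)},\quad a=Kh,\quad
\sigma=a\sqrt{T/K}=(TK)^{r/p},
\]
\[
\delta=c\min\{h^{q+1},D/T\},\qquad \eta=\delta/h,
\]
where $c$ is a small constant and the symbol $h$ is local to this proof. Then $h^{q+1}\asymp\delta_T$, $\delta\sigma^p\le c$, and $\eta\le ch^q\le a$. Fix $k_0$ so large that
\[
\varsigma:=a^{k_0}+\exp(-\kappa^K)=o(T^{-A-1}).
\]
Take $G$ from Lemma 2 with $l=q+k_0+2$. Let $\varphi$ be a smooth even density supported on $[-1,1]$. The regressors are i.i.d.\ with law $\mathsf P_X$, and $x$ denotes the first regressor. We describe one individual.

\head{Step 1: The marginal laws.} Fix a positive density $\bar f$ with mean zero, a finite $p$th moment and bounded derivatives, which is constant near its $\tau$-quantile. Fix an even density $\chi$ with bounded derivatives, constant on $[-1,1]$, such that $\chi(y)\asymp(1+|y|)^{-p-2}$. With $C_1$ to be chosen, let
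\[
f_0(y)=(1-C_1\delta)\bar f(y)+C_1\delta\,\sigma^{-1}\chi(y/\sigma).
\]
Let $Q_0$ be its quantile function, $y_0=Q_0(\tau)$, and $I=[y_0-a,y_0+a]$. For large $T$, $f_0$ equals a constant $c_0$ on $I$, and $c_0$ has a positive limit that does not depend on $C_1$. The two hypotheses are
\[
\beta^\pm(u)=\Big[Q_0(u),\ \pm\delta\,G\Big(\frac{Q_0(u)-y_0}h\Big),\ 0,\dots,0\Big]' .
\]
They have $\beta_2^\pm(\tau)=\pm\delta$, and $\theta_0=0$ because $\int G=0$. Since $\eta\to0$, both conditional quantile functions are strictly increasing.

The conditional densities $f_\pm(\cdot|x)$ of $\epsilon_t$ equal $f_0$ outside $I$. On $I$,
\[
f_\pm(y_0+hy\,|\,x)=c_0\,\mathcal J(y,\pm x\eta),
\]
where $\mathcal J(\cdot,s)$ is the derivative of the inverse of $v\mapsto v+sG(v)$. For small $|s|$, the partial derivatives of $\mathcal J$ up to order $l-1$ are bounded uniformly in $K$, and $\mathcal J(\cdot,0)=1$. Hence $f_\pm-f_0$ and its first $q$ derivatives are bounded by $C\eta h^{-q}\le Cc$. The second component of $f_0$ contributes at most $CC_1c$ to the $p$th moment. For $c$ small, the moment, density and eigenvalue bounds of Assumption 1 therefore hold with a constant $M_0(\tau,p,q,\mathsf P_X)$.

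For test functions $\psi$ we have $\int\psi(y)\mathcal J(y,s)dy=\int\psi(v+sG(v))dv$. Differentiating at $s=0$ gives $\partial_s^k\mathcal J(\cdot,0)=(-1)^k(G^k)^{(k)}$. From now on, sums over $k$ run over odd $k\le k_0$. Taylor's formula gives, uniformly in $x$,
\begin{equation}\label{expand}
\Big\|f_+(\cdot|x)-f_-(\cdot|x)-\sum_kx^k\nu_k\Big\|_1\le C\varsigma,\qquad
\nu_k(y_0+hy):=-\frac{2c_0\eta^k}{k!}(G^k)^{(k)}(y).
\end{equation}
Each $\nu_k$ is supported on $I$ and is bounded by $C\eta$. By Lemma 2 and integration by parts, it is orthogonal to all polynomials of degree at most $4K+k_0$. Also, $\|\nu_1\|_1\le C\eta h=C\delta$, and $\|\nu_k\|_1\le C\eta^ka\le C\delta$ for $k\ge3$. Thus $\bar\nu:=\sum_k\|\nu_k\|_1\le C\delta$.

\head{Step 2: Volatile runs.} A \emph{run} with mark $(k,y)$, $y\in I$, lasts $T$ periods. Put $z=(y-y_0)/a$, and draw $\xi_1,\dots,\xi_T$ from the law $P_z$ of Lemma 1. Given the regressors, independently draw $V_t\sim\varphi$ and $\mathsf B_t\sim\text{Bernoulli}(x_t^k/2)$. Set
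\begin{equation}\label{run}
\epsilon_t=y-(1-\mathsf B_t)\frac{y_0+a\xi_t(1+V_t)}{1-x_t^k/2}.
\end{equation}
Given the mark, the regressors and the past, the mean of $\epsilon_t$ is $y-y_0-az=0$.

At a uniformly chosen position of the run, the law of the error given $x$ is an atom of mass $x^k/2$ at $y$, plus a part with a density $\Lambda_{k,y}(\cdot|x)$. When $\mathsf B_t=0$, we have $|\epsilon_t|\le5a|\xi_t|$, and the density of $\epsilon_t$ given $\xi_t$ is at most $C/(a|\xi_t|)$. Lemma 1 gives $a|\xi_t|\ge\sigma$ and $\Ex(a|\xi_t|)^{p+1}\le C\sigma^{p+1}$. By Markov's inequality,
\begin{equation}\label{envelope}
\Lambda_{k,y}(e|x)\le C\sigma^{-1}\chi(e/\sigma),\qquad e\in\mathbb R .
\end{equation}

We will use the following cancellation twice. Let $\omega$ be the record of one run, or the pair of records of two independent runs with the same mark, and write $P_z(\omega)$ for its probability. Let $\mathsf m_{\omega,y}$ be a subprobability measure that depends on $y$ only through the sum $y+sV$, where $V\sim\varphi$ is independent of the other variables involved, and $|s|\ge1$ does not depend on $y$. Then
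\begin{equation}\label{cancel}
\Big\|\int\nu_k(y)\sum_\omega P_z(\omega)\,\mathsf m_{\omega,y}\,dy\Big\|_1\le C\varsigma .
\end{equation}
Indeed, records outside $\mathcal O_0$ contribute at most $C\exp(-\kappa^K)$. For the others, expand the density of $y+sV$ around $y_0$ to degree $k_0$. The $L^1$ error is at most $Ca^{k_0+1}$. What remains is a polynomial in $y$ of degree at most $4K+k_0$, and its integral against $\nu_k$ is zero.

\head{Step 3: A stationary process.} Divide time into i.i.d.\ spells, independent of the regressors. With probability $1-\rho$, a spell is one \emph{quiet} period. With probability $\rho$, it is an \emph{episode}, whose mark $(k,y)$ has density $|\nu_k(y)|/\bar\nu$. Under hypothesis $\pm$, an episode consists of two conditionally independent runs with its mark if $\pm\nu_k(y)>0$, and of one run otherwise.

Since $\int\nu_k=0$, the mean length of an episode is $3T/2$ under both hypotheses. Choose $\rho$ to solve
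\[
\frac\rho{1-\rho+3\rho T/2}=\frac{2\bar\nu}T,
\]
so that $\rho\le C\delta/T$, and take the stationary version of this renewal process. Episodes with mark $(k,y)$ then begin at rate $2|\nu_k(y)|/T$. A given period lies in such an episode with probability density
\[
\lambda_k^\pm(y)=2|\nu_k(y)|+2(\pm\nu_k(y))_+ .
\]
Note that $\lambda_k^+-\lambda_k^-=2\nu_k$, and that the total mass is $3\bar\nu$ under both hypotheses. Episodes contribute
\[
g_\pm(e|x)=\sum_k\frac{x^k}2\lambda_k^\pm(e)+\sum_k\int\lambda_k^\pm(y)\Lambda_{k,y}(e|x)\,dy
\]
to the conditional density of the error. In quiet periods, draw the errors independently from
\[
\tilde f_\pm(\cdot|x_t)=\frac{f_\pm(\cdot|x_t)-g_\pm(\cdot|x_t)}{1-3\bar\nu}.
\]
This is a density. The first sum in $g_\pm$ and $|f_\pm-f_0|$ are both at most $C\eta\one_I$, so together they are dominated by $(1-C_1\delta)\bar f$. By \eqref{envelope}, the second sum is at most $C_1\delta\sigma^{-1}\chi(e/\sigma)$ when $C_1$ is large. Also, $\tilde f_\pm$ has mean zero, because $f_\pm$ and $g_\pm$ do.

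The resulting process is strictly stationary and has the martingale difference property in Assumption 1(ii). Given all regressors, $\epsilon_t$ has density $f_\pm(\cdot|x_t)$. Taking $U_t$ to be its conditional rank gives model \eqref{model} with coefficients $\beta^\pm$. By \eqref{expand} and \eqref{cancel},
\begin{equation}\label{quiet}
\sup_x\|\tilde f_+(\cdot|x)-\tilde f_-(\cdot|x)\|_1\le C\varsigma .
\end{equation}

\head{Step 4: Mixing.} Consider the Markov chain whose state is either ``quiet'' or the mark, records and current position of an episode. The pair $(X_t,\epsilon_t)$ is a function of this state and of i.i.d.\ variables independent of the chain. So it is enough to bound the mixing coefficients $\mathsf b(k)$ of the chain.

The quiet state has stationary probability $1-3\bar\nu$, and it is followed by itself with probability $1-\rho$. Hence $\mathsf b(k)\le\mathsf b(1)\le C\delta$. Assumption 1(v) follows, since $CT\delta\le D$ for small $c$. From any state, the chain is quiet $2T$ periods later with probability at least $1-2T\rho$. By coupling, $\mathsf b(k)\le(C\delta)^{\lfloor k/(2T)\rfloor}$. As $\delta\le T^{-r}$, the two bounds give $\mathsf b(k)\le Ck^{-r}$ for all $k$.

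\head{Step 5: The observed laws.} Draw $\alpha\sim\varphi$ independently, and observe $X_t$ and $Y_t=\alpha+\epsilon_t$ for $1\le t\le T$. There are three cases for period 1.
\begin{itemize}
\item[(a)] It is quiet. This has probability $1-3\bar\nu$.
\item[(b)] It is at position $j$ of the last run of an episode with mark $(k,y)$. This has density $2|\nu_k(y)|/T$.
\item[(c)] It is at position $j$ of the first of two runs with mark $(k,y)$. This has density $2(\pm\nu_k(y))_+/T$.
\end{itemize}
The weights in (a) and (b) do not depend on the hypothesis. An episode that starts after period 1 shows only part of its first run, whose law does not depend on the hypothesis either. So in these cases only the quiet densities differ, and by \eqref{quiet} they contribute at most $CT\varsigma$ to the distance.

In case (c), the whole sample lies within the episode. The weights differ by $2\nu_k(y)/T$. By \eqref{run}, given the two records, the observations depend on $y$ only through $y+\alpha$. So \eqref{cancel} bounds the contribution of this case, summed over $j$ and $k$, by $C\varsigma$.

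For $N$ independent individuals, $\|Q_+-Q_-\|_1\le CNT\varsigma\to0$. Each $Q_\pm$ is a mixture, over $(\alpha_i)\in[-1,1]^N$, of laws in $\mathcal P(M,D)$ with $\beta_2(\tau)=\pm\delta$. Using the larger of the two separations completes the proof.
\end{proof}

We now turn to the estimator, and $h$ is again as in Section 3. All bounds are uniform in $i$ and hold along any sequence of laws in $\mathcal P(M,D)$. We drop $i$ where possible, and write $\beta_0=\beta(\tau)$ and $S=S_i(\beta_0,\theta_0)$. Let $\mathcal F_t$ be generated by all regressors of the individual and by $\epsilon_1,\dots,\epsilon_t$. With $\bar\epsilon_j$ the mean error over $I_j$, put
\[
\Delta=-\bar\epsilon_0/h,\qquad \zeta_j=\bar\epsilon_j/h,\qquad \Delta_j=\Delta_{ij}(\theta_0)=\Delta+\zeta_j,
\]
\[
\varpi=(h\sqrt T)^{-p}=J^{p/2}h^{q+1}=T^{-r+o(1)} .
\]
Then $h^{q+1}\asymp\delta_T$, and
\begin{equation}\label{mom}
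\Ex|\Delta|^p\le C\varpi,\qquad \Ex|\zeta_j|^p+\Ex|\Delta_j|^p\le CJ^{p/2}\varpi .
\end{equation}
Fourier inversion, with two integrations by parts for the second bound, gives uniformly in $j$
\begin{equation}\label{kernel}
|\Psi^{(j)}(v)|\le C4^{-j}\quad(j\ge0),\qquad |\Psi^{(j)}(v)|\le\frac C{1+v^2}\quad(j\ge1).
\end{equation}
Finally, $4^J\le4(\log T)^{\log2}$. Hence $\bar B:=B_1\cdots B_J=T^{o(1)}$, and $\|S\|\le C\bar B$.

\begin{lemma}
Under Assumption 1(i)--(iii), $P(\iota=0)\le Ch^{q+1}$ and $\|\Ex S\|\le Ch^{q+1}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Trimming.} Put $d_t=\epsilon_t/(mh)$ for $t\le m$. Then $\Delta=-\sum d_t$ and $\sum(d_t-\bar d)^2=\sum d_t^2-\Delta^2/m$. The vectors $(Y_t-\bar Y_0)/(mh)$ and $(d_t-\bar d)$ differ in norm by at most $C/(h\sqrt m)$, which tends to zero like a power of $T$. So $\iota=0$ implies $\sum d_t^2\ge J/2$. By Minkowski's inequality, $\Ex(\sum d_t^2)^{p/2}\le C\varpi$. Thus $P(\iota=0)\le CJ^{-p/2}\varpi=Ch^{q+1}$.

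Define the $\mathcal F_m$-measurable event
\[
\mathcal G=\Big\{\iota=1,\ |\Delta|\le\sqrt m,\ \sum_{t\le m}\Ex[|d_t|^p\mid\mathcal F_{t-1}]\le1\Big\}.
\]
On $\mathcal G$ we have $\sum d_t^2\le J+2$. By Markov's inequality, $P(\{\iota=1\}\setminus\mathcal G)\le C\varpi m^{1-p/2}$. Since $p>2$, this is $o(h^{q+1}/\bar B)$. As $S^\circ$ is bounded,
\begin{equation}\label{offG}
\Ex[\|S-S^\circ\|;\mathcal G^c]\le Ch^{q+1}.
\end{equation}

\head{Step 2: Exponential tails after trimming.} We use a self-normalized supermartingale, as in de la Pe\~na, Lai and Shao (2009). For all real $x$ we have $e^{x-x^2}\le1+x+2^p|x|^p$. For $x\ge-1/2$ this follows from $\log(1+x)\ge x-x^2$, and for $x<-1/2$ the right side is at least one. Hence
\[
\mathcal E_s=\exp\sum_{t\le s}\big(d_t-d_t^2-2^p\,\Ex[|d_t|^p\mid\mathcal F_{t-1}]\big)
\]
is a supermartingale. Let $s_0$ be the first $s$ with $\sum_{t\le s}d_t>1$. Since $x-x^2\le1/4$, we have $\mathcal E_{s_0}\le e^{5/4}$. By optional stopping and the maximal inequality,
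\[
\Ex[\mathcal E_m;s_0\le m]\le e^{5/4}P(s_0\le m)\le C\varpi .
\]
On $\mathcal G$, $\mathcal E_m\ge\exp(\sum d_t-J-2-2^p)$. Applying the same argument to $-d_t$, we obtain
\begin{equation}\label{exp}
\Ex[e^{|\Delta|};\mathcal G,|\Delta|>1]\le Ce^J\varpi .
\end{equation}

\head{Step 3: The Taylor remainder.} Put $g_j=m^{-1}\sum_{t\le m}W_t\Psi^{(j)}(u_t/h+\Delta)$, which is bounded and $\mathcal F_m$-measurable. On $\mathcal G$, $S=\sum_{j\le J}(-1)^jg_j\Pi_j/j!$. Let $S^\dagger$ be the same sum with $\Delta^j$ in place of $\Pi_j$. By \eqref{kernel},
\[
\|S^\dagger-S^\circ\|\le C4^{-J}|\Delta|^{J+1}/(J+1)! .
\]
This is at most $C4^{-J}|\Delta|^p$ if $|\Delta|\le1$, and it is always at most $C4^{-J}e^{|\Delta|}$. By \eqref{mom} and \eqref{exp},
\[
\Ex[\|S^\dagger-S^\circ\|;\mathcal G]\le C(e/4)^J\varpi\le Ch^{q+1}.
\]

\head{Step 4: Truncation.} For $j\ge2$,
\[
\Pi_j-\Delta^j=\sum_{l=1}^j\Big(\prod_{s<l}[\Delta_s]_s\Big)\Delta^{j-l}\big\{\zeta_l+([\Delta_l]_l-\Delta_l)\big\}.
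\]
Multiply by $g_j\one_{\mathcal G}$ and take expectations. The terms in $\zeta_l$ vanish, because their other factors are bounded and known before block $I_l$ begins. Since $B_1\cdots B_{l-1}\le B_l^{1/3}$, the $l$th remaining term has norm at most
\[
CB_l^{1/3}\,\Ex\big[|\Delta_l|\one\{|\Delta_l|>B_l\}\max(1,|\Delta|)^J;\mathcal G\big].
\]
On $|\Delta|\le1$, the expectation is at most $CB_l^{-1}J^{p/2}\varpi$. On $|\Delta|>1$, use H\"older's inequality with exponents $4/3$ and $4$. By \eqref{mom}, \eqref{exp} and $p>2$, this part is at most
\[
C\big(B_l^{-2/3}J^{p/2}\varpi\big)^{3/4}\big((4J)!\,e^J\varpi\big)^{1/4}.
\]
So the term is at most $\varpi B_l^{-1/6}e^{O(J\log J)}\le\varpi e^{-J^2/2}$. The case $j=1$ is the same, with $J^{-1}\sum_l\Delta_l$ in place of $\Delta_1$. Summing with weights $1/j!$ gives $\|\Ex[S-S^\dagger;\mathcal G]\|\le Ch^{q+1}$.

\head{Step 5: Smoothing.} Let $\mathsf F(\cdot|x)$ be the conditional distribution function of $u_t$. Then
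\[
\Ex S^\circ=\Ex\Big[W_t\int\{\mathsf F(0|X_t)-\mathsf F(hv|X_t)\}\mathsf k(v)\,dv\Big].
\]
All moments of $\mathsf k$ of positive order vanish, and $\mathsf F$ has a bounded derivative of order $q+1$. So $\|\Ex S^\circ\|\le Ch^{q+1}$. Together with \eqref{offG} and Steps 3 and 4, this proves the lemma.
\end{proof}

Let $\bar S=N^{-1}\sum_iS_i$, let $\bar X_{i+}$ be the mean of $X_{it}$ over $m<t\le2m$, and put
\[
\varepsilon=J^{-2},\qquad \Gamma_i=\frac1{mh}\sum_{t\le m}W_{it}\mathsf k(u_{it}/h),\qquad \hat{\mathbf A}=\frac1N\sum_i\Gamma_i\bar X_{i+}' .
\]

\begin{lemma}
Under the conditions of Theorem 2:\\
(i) $\Ex\|S-S^\circ+\gamma_i\bar\epsilon_{i+}\|^2=o(D/T)$.\\
(ii) $\hat{\mathbf A}=O_P(1)$. Uniformly over $b_1,b_2$ within $\varepsilon h$ of $\beta_0$ and $\theta_1,\theta_2$ within $\varepsilon h$ of $\theta_0$,
\[
\bar S(b_1,\theta_1)-\bar S(b_2,\theta_2)=-\Sigma_N(b_1-b_2)+\hat{\mathbf A}(\theta_1-\theta_2)+o_P(\|b_1-b_2\|+\|\theta_1-\theta_2\|).
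\]
\end{lemma}

\begin{proof}
Put $\zeta^*=\max\{|\Delta|,|\zeta_1|,\dots,|\zeta_J|\}$ and $\mathcal R=\{\iota=1,\zeta^*\le\varepsilon\}$. By \eqref{mom} and Lemma 3, $P(\mathcal R^c)\le T^{-r+o(1)}$. Let $H=m^{-1}\sum_{t\le m}(1+u_t^2/h^2)^{-1}$. Then $\Ex H\le Ch$, $\|\Gamma\|\le CH/h$, and $\Ex\Gamma=\gamma_i+O(h)$. In particular, $\hat{\mathbf A}=O_P(1)$. Bounded functions of observations $k$ periods apart have covariance at most $C\mathsf b_i(k)$. Therefore
\begin{equation}\label{var}
H,\ h\Gamma\text{ and }S^\circ\text{ have variances at most }CD/T .
\end{equation}

(i) On $\mathcal R$ no truncation occurs, and $\Pi_1=\Delta+\bar\epsilon_{+}/h$. By \eqref{kernel}, the term $j=0$ of $S$ is $S^\circ+h\Gamma\Delta+O(H\zeta^{*2})$. The term $j=1$ is $-h\Gamma\Pi_1+O(H\zeta^{*2})$, and the other terms add up to $O(H\zeta^{*2})$. Thus, on $\mathcal R$,
\[
\|S-S^\circ+\gamma_i\bar\epsilon_+\|\le\varepsilon h\|\Gamma-\Ex\Gamma\|+Ch|\bar\epsilon_+|+C\varepsilon^2|H-\Ex H|+C\varepsilon h\zeta^* .
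\]
Since $h^2\Ex\zeta^{*2}\le\sum_{j=0}^J\Ex\bar\epsilon_j^2\le CJ^2/T$, the right side has second moment $o(D/T)$. The contribution of $\mathcal R^c$ is at most
\[
C\bar B^2P(\mathcal R^c)+C\,\Ex[\bar\epsilon_+^2;\mathcal R^c]\le T^{-r+o(1)}+o(1/T),
\]
by H\"older's inequality. This is $o(D/T)$ if $r>1$ or $D=T$.

(ii) On $\mathcal R$, throughout the stated neighborhoods, $|\Delta_{ij}(\theta)|\le C\varepsilon$ and the argument of $\Psi^{(j)}$ is within $C\varepsilon$ of $u_t/h$. So $S_i$ is smooth there, and \eqref{kernel} gives
\[
\frac{\partial S_i}{\partial b'}=-\frac1{mh}\sum_{t\le m}W_tW_t'\mathsf k(u_t/h)+O(\varepsilon H/h),\qquad
\frac{\partial S_i}{\partial\theta'}=\Gamma\bar X_+'+O(\varepsilon H/h).
\]
In the second formula, the term $j=0$ contributes $\Gamma\bar X_0'$ and the term $j=1$ contributes $\Gamma(\bar X_+-\bar X_0)'$, where $\bar X_0$ is the mean over $I_0$. The remainders average to $O_P(\varepsilon)$.

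On $\mathcal R^c$, $S_i$ is Lipschitz with constant $C\bar B/h$, and the two leading terms above are at most $C/h$. Such individuals therefore change the averaged Lipschitz constants by $O_P(T^{-r+o(1)}/h)$, which is $o_P(1)$ because $q\ge1$. Finally, $(Nmh)^{-1}\sum_i\sum_{t\le m}W_{it}W_{it}'\mathsf k(u_{it}/h)$ has mean $\Sigma_N+O(h)$ and variance $O(1/(Nh^2))=o(1)$.
\end{proof}

\head{Proof of Theorem 2:}
\begin{proof}
\textbf{Step 1: The within estimator.} The regressors are bounded and individuals are independent, so $(NT)^{-1}\sum_{i,t}\ddot X_{it}\ddot X_{it}'=\mathbf B_N+o_P(1)$. The $\ddot X_{it}\epsilon_{it}$ are martingale differences. Hence
\begin{equation}\label{theta}
\hat\theta-\theta_0=(\mathbf B_N^{-1}+o_P(1))\frac1{NT}\sum_{i,t}\ddot X_{it}\epsilon_{it}=O_P((NT)^{-1/2}).
\end{equation}

\head{Step 2: Canay's estimator.} Put $\varrho=\varepsilon h$. We show that $\tilde\beta(\tau)-\beta_0=o_P(\varrho)$. Let $\mathcal L$ be the average check loss that $\tilde\beta(\tau)$ minimizes, and let $e_i=T^{-1}\sum_t\epsilon_{it}-(\hat\theta-\theta_0)'\bar X_i$. For fixed $v$,
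\[
\frac{\mathcal L(\beta_0+\varrho v)-\mathcal L(\beta_0)}{\varrho^2}
=\frac1{NT\varrho}\sum_{i,t}v'W_{it}\int_0^1\big(\one\{u_{it}\le e_i+s\varrho v'W_{it}\}-\tau\big)ds .
\]
With probability tending to one, $M\|\hat\theta-\theta_0\|\le\varepsilon\varrho$. In that case, deleting $e_i$ changes an indicator only if $|T^{-1}\sum_t\epsilon_{it}|>\varepsilon\varrho$ or $|u_{it}-s\varrho v'W_{it}|\le2\varepsilon\varrho$. These events have probability at most $T^{-r+o(1)}+C\varepsilon\varrho=o(\varrho)$. So the deletion changes the display by $o_P(1)$.

Without $e_i$, the display has mean $v'\Sigma_Nv/2+o(1)$ and variance $O(1/(N\varrho^2))=o(1)$. The claim follows from convexity, applied along subsequences on which $\Sigma_N$ converges.

\head{Step 3: The root.} By Lemma 3, Lemma 4(i) and independence across individuals,
\begin{equation}\label{score}
\bar S(\beta_0,\theta_0)=\frac1N\sum_i(S_i^\circ-\Ex S_i^\circ-\gamma_i\bar\epsilon_{i+})+O(\delta_T)+o_P\big(\sqrt{D/(NT)}\big).
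\end{equation}
With \eqref{var}, \eqref{theta} and Lemma 4(ii), this gives
\[
\bar S(\beta_0,\hat\theta)=O_P\big(\sqrt{D/(NT)}+\delta_T\big)=o_P(\varrho).
\]
By Lemma 4(ii), with probability tending to one the map $b\mapsto b+\Sigma_N^{-1}\bar S(b,\hat\theta)$ is a contraction of the ball $\|b-\beta_0\|\le\varrho$ into itself. So $\bar S(\cdot,\hat\theta)$ has exactly one zero $b^*$ in the ball, and
\begin{equation}\label{root}
b^*-\beta_0=(\Sigma_N^{-1}+o_P(1))\bar S(\beta_0,\hat\theta).
\end{equation}
Both $b^*$ and $\tilde\beta(\tau)$ are within $o_P(\varrho)$ of $\beta_0$, and all other zeros lie outside the ball. Thus $\hat\beta(\tau)=b^*$ with probability tending to one. The sequence of laws was arbitrary, so the bound is uniform.
\end{proof}

\head{Proof of Theorem 3:}
\begin{proof}
For fixed $D$, \eqref{var} gives $\Ex\|\Gamma_i-\gamma_i\|\le C/(h\sqrt T)+Ch\to0$. Hence $\hat{\mathbf A}=\mathbf A_N+o_P(1)$. Since $\sqrt{NT}\delta_T\to0$, the representation follows from Lemma 4(ii) and \eqref{theta}--\eqref{root}.

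The $Z_i$ are independent and centered, with bounded second moments. The part $\sqrt T(S_i^\circ-\Ex S_i^\circ)$ is bounded by $C\sqrt T=o(\sqrt N)$, and the rest of $Z_i$ has a bounded $p$th moment. So Lindeberg's condition holds, which gives the normal limit.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Arellano, M. and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. \emph{Journal of Econometrics} 68.
\item Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.
\item Besstremyannaya, G. and S. Golovan (2019). Reconsideration of a simple approach to quantile regression for panel data. \emph{Econometrics Journal} 22.
\item Bonhomme, S., K. Jochmans and M. Weidner (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
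\item Canay, I. A. (2011). A simple approach to quantile regression for panel data. \emph{Econometrics Journal} 14.
\item Chen, L. and Y. Huo (2019). A simple estimator for quantile panel data models using smoothed quantile regressions. arXiv:1911.04729.
\item Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.
\item de la Pe\~na, V. H., T. L. Lai and Q.-M. Shao (2009). \emph{Self-Normalized Processes}. Springer.
\item Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics} 218.
\item Galvao, A. F. and K. Kato (2016). Smoothed quantile regression for panel data. \emph{Journal of Econometrics} 193.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics} 170.
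\item Koenker, R. (2004). Quantile regression for longitudinal data. \emph{Journal of Multivariate Analysis} 91.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
\item Mackey, L., V. Syrgkanis and I. Zadik (2018). Orthogonal machine learning: power and limitations. \emph{International Conference on Machine Learning}.
\item Meghir, C. and L. Pistaferri (2004). Income variance dynamics and heterogeneity. \emph{Econometrica} 72.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7.
\item \emph{Replication Counts for Estimating a Distribution of Means}. Preprint, arXiv:2612.50815.
\item Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS.
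\item Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vinayak, R. K., W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. \emph{International Conference on Machine Learning}.
\item Zygmund, A. (1959). \emph{Trigonometric Series}, 2nd ed. Cambridge University Press.
\end{list}}

\end{document}
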